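# A Short Proof That Min-Margin Outperforms Margin Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Jiang and Gupta that, for separable data on a half-circle, min-margin sampling finds examples closer to the true decision boundary than margin sampling does. The hypotheses and their constants are unchanged. The main observation is that when two samples are sorted into one list, some two neighbors come from different samples. This replaces the density calculation, concentration bound and case analysis of the original proof.

## 1 Introduction

A batch active learner chooses many examples to label at once. Margin sampling [8] takes those nearest to the current decision boundary, so a misplaced boundary can misplace the whole batch. Jiang and Gupta [5] proposed *min-margin* sampling as a remedy. Like query by bagging [1], it trains models on bootstrap samples, but it then takes the examples nearest to any of their boundaries. Their main theorem says that this beats margin sampling in a planar model.

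We reprove that theorem using the triangle inequality and textbook facts about uniform order statistics. Most of the work in [5] goes into finding an accurate bootstrapped boundary. There it takes an integral of a piecewise density, Chebyshev's inequality for a sample median, and a split according to where the median falls. We obtain such a boundary from one gap in a sorted list. We also regard the data and the boundaries as points of one circle, which removes all edge effects.

Guarantees for multi-round margin-based methods were given by Balcan, Broder and Zhang [3] and by Wang and Singh [11]. Țifrea, Clarysse and Yang [9] showed that margin sampling can lose to passive learning in high dimensions. Bahri et al. [2] compared min-margin and margin empirically. For the theorem considered here, the only earlier proof we know is that of [5]. Min-margin also appears in the later conference paper [6], which we have not consulted.

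Our proof keeps the three-step outline of [5], along with its description of the SVM boundaries and its second-moment calculation for the initial boundary. The quantity $(1-1/m^2)^B$ also appears there. Reading off the labels of a pooled sorted sample is the device behind the runs test of Wald and Wolfowitz [10], and the conditioning in Lemma 2 is standard for order statistics [4]. No result of [5] is assumed.

The remaining parts are these:

- Section 2 recalls the two sampling rules.
- Section 3 states the theorem.
- Appendix A contains the whole proof.
- Appendix B gives two extensions, which the proof does not need.

## 2 Min-Margin Active Sampling Algorithm

### 2.1 Preliminaries

We are given a labeled initial sample $\mathcal T_0$ with two classes, an unlabeled candidate set $\mathcal Z$, and a batch size $B$. The learner is the hard-margin linear SVM through the origin. Among the lines through the origin that separate its training set, it returns the one farthest from that set.

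**Definition 1 (Margin [8]).** The margin of a model $h$ at $z$ is the difference between its two largest class scores. For scores $\pm\langle w,z\rangle$, this is $\mathrm{margin}(h,z)=2|\langle w,z\rangle|$.

We take $w$ to be a unit vector, so that candidates are ranked by distance to the boundary, as in the analysis of [5]. Appendix B.1 shows that the theorem also holds for unnormalized SVM scores.

*Margin sampling* trains $h$ on $\mathcal T_0$ and returns the set $S_{\text{margin}}$ of the $B$ candidates of least margin.

### 2.2 Min-margin Algorithm

**Algorithm 1 (Jiang and Gupta [5]).** The parameters are a number of models $K$ and a fraction $\beta$.

1. For $k=1,\dots,K$, draw $\lfloor\beta N_g\rfloor$ times with replacement from the $N_g$ examples of each class $g$ in $\mathcal T_0$, and train $h_k$ on these draws.
2. Give each $z\in\mathcal Z$ the score $\min_k \mathrm{margin}(h_k,z)$.
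3. Output the set $S_{\text{min-margin}}$ of the $B$ lowest-scoring candidates.

## 3 Theoretical Analysis

The data are points $(\cos\theta,\sin\theta)$ with $\theta$ uniform on $[-\pi/2,\pi/2]$, labeled by the sign of $\theta$. The true boundary is thus the $x$-axis. A batch $S$ is judged by $\Theta^*(S)$, the least value of $\theta^2$ among its points. The following is Theorem 1 of [5], with an explicit value inserted between the two expectations.

**Theorem 1.** *Let $\mathcal T_0$ consist of $m$ draws from each class and let $\mathcal Z$ consist of draws from the data distribution, all independent. Run Algorithm 1 with $\beta\ge 1/m$, and assume that $h_1,\dots,h_K$ include every model that a stratified bootstrap sample can produce. If*

$$|\mathcal Z|\ge 12Bm,\qquad B\ge 3m^2\log m,\qquad m\ge 100,$$

*then*

$$\mathbb E[\Theta^*(S_{\text{min-margin}})]\;<\;\frac{\pi^2}{16m^2}\;<\;\mathbb E[\Theta^*(S_{\text{margin}})].$$

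The proof, in Appendix A, also completes two steps of the original argument. That argument passes from a boundary to a nearby candidate by adding or subtracting a squared radius, which omits a cross term. We use the triangle inequality in $L^2$ instead. It also takes $(1-1/m^2)^B$ as the probability of overlooking a given boundary, without derivation. Lemma 2 proves the required inequality, however the neighborhoods of the boundaries overlap.

## 4 Conclusion and Discussion

The advantage of min-margin in this model has a simple source. The error of the initial boundary is half the difference between the minima of two samples of size $m$. The bootstrap offers a boundary whose error is half of one gap in a sample of size $2m$, which is about half as large in root mean square. The condition on $B$ makes min-margin very likely to query next to this better boundary, and the condition on $|\mathcal Z|$ keeps margin sampling near the initial one.

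# Appendix

## A Proof of Theorem 1

There are three steps. Lemma 1 finds an accurate bootstrapped boundary. Lemma 2 shows that min-margin rarely rejects the candidate nearest to it. The triangle inequality then compares each batch with its boundary. Write $n=|\mathcal Z|$ and $\|V\|=(\mathbb E V^2)^{1/2}$. Ties have probability zero and are ignored.

**Set-up.** Measure angles in units of $\pi/2$, and represent both data points and lines through the origin by their angles in $[-1,1]$. Glue $-1$ to $1$ to form a circle with arc distance $d$, so that $d(z,0)=|z|$. The Euclidean distance from the point $z$ to the line $c$ is $\sin(\frac\pi2 d(z,c))$, so ranking by margin is ranking by $d$. For any fixed $c$ and a uniform $z$, the distance $d(z,c)$ is uniform on $[0,1]$.

The initial sample is $a_1,\dots,a_m,-b_1,\dots,-b_m$, where the $a_i$ and $b_j$ are independent and uniform on $[0,1]$. Suppose the points of a training set nearest to $0$ on either side are $a$ and $-b$. Its separating lines form the arc $(-b,a)$, which contains no training point, so the SVM returns the midpoint $(a-b)/2$. Since $\lfloor\beta m\rfloor\ge1$, a bootstrap sample contains both classes, and it may consist of copies of any one pair $a_i,-b_j$. Hence min-margin ranks candidates by $d(z,C)$, where

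$$C=\{(a_i-b_j)/2:\ 1\le i,j\le m\},\qquad |C|\le m^2 .$$

We use two standard facts about the order statistics $U_{1:N}<\dots<U_{N:N}$ of $N$ independent uniform variables on $[0,1]$ [4, 7]. First, each gap $U_{k+1:N}-U_{k:N}$ has the law of $U_{1:N}$. Second, $U_{k:N}$ has law $\mathrm{Beta}(k,N+1-k)$, so

$$\|U_{k:N}\|=\sqrt{\frac{k(k+1)}{(N+1)(N+2)}}<\frac{3k}{2N},\qquad \operatorname{Var}U_{1:N}=\frac{N}{(N+1)^2(N+2)}.\tag{1}$$

**Lemma 1.** *There is a boundary $c^*\in C$, determined by $\mathcal T_0$, with $\|c^*\|<\frac{3}{8m}$.*

*Proof.* Sort the $2m$ numbers $a_i,b_j$ as $t_1<\dots<t_{2m}$, and record in a word whether each is an $a$ or a $b$. Since the numbers are i.i.d., the word is independent of $(t_1,\dots,t_{2m})$. Both letters occur, so there is a last index $L$ at which letters $L$ and $L+1$ differ. This pair gives $c^*\in C$ with $2|c^*|=t_{L+1}-t_L$. As $L$ depends only on the word, this gap has the law of $U_{1:2m}$. Now apply (1). ∎

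**Lemma 2.** *Fix $\mathcal T_0$ and $c\in C$. Min-margin rejects the candidate nearest to $c$ with probability at most $(1-1/m^2)^B$.*

*Proof.* Condition on the set $I$ of selected indices and on the positions of the rejected candidates. Let $s$ be the lowest rejected score. Given those positions, the event that $I$ is selected says exactly that each candidate indexed by $I$ lies in $W=\{z:d(z,C)<s\}$. So the $B$ selected candidates are conditionally independent and uniform on $W$.

The set $W$ is a union of at most $m^2$ arcs of equal length, centered at the points of $C$. The arc centered at $c$ therefore makes up at least a fraction $1/m^2$ of $W$, and the batch misses it with probability at most $(1-1/m^2)^B$. If this arc contains any candidate, it contains the one nearest to $c$. That candidate then scores below $s$ and is selected. ∎

*Proof of Theorem 1.* Let $X$ and $Y$ be the least values of $|z|$ on $S_{\text{margin}}$ and $S_{\text{min-margin}}$, respectively. In our units, the claim is $\|Y\|<\frac1{2m}<\|X\|$.

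**Margin.** The initial boundary is $c_0=(\min_i a_i-\min_j b_j)/2$. The two minima are independent copies of $U_{1:m}$. Since $m+2\le1.02\,m$,

$$\|c_0\|^2=\tfrac12\operatorname{Var}U_{1:m}\ge\frac{1}{2(1.02)^3m^2}>\Big(\frac{5}{8m}\Big)^2 .$$

The batch lies within distance $R$ of $c_0$, where $R$ is the $B$th smallest distance from a candidate to $c_0$. Thus $|c_0|\le X+R$. Since $R$ has the law of $U_{B:n}$ and $n\ge12Bm$, (1) gives

$$\|X\|\ge\|c_0\|-\|R\|>\frac5{8m}-\frac{1}{8m}=\frac1{2m}.$$

**Min-margin.** Let $D$ be the distance from $c^*$ to its nearest candidate, and let $F$ be the event that this candidate is rejected. Since $Y\le1$ always,

$$Y\le |c^*|+D+\mathbf 1_F.\tag{2}$$

Here $D$ has the law of $U_{1:n}$, so $\|D\|<\frac1{8Bm}<\frac{0.001}{m}$. Lemma 2 gives $\mathbb P(F)\le e^{-B/m^2}\le m^{-3}$, so $\|\mathbf 1_F\|\le m^{-3/2}\le \frac{0.1}{m}$. With Lemma 1,

$$\|Y\|<\frac{0.375+0.001+0.1}{m}<\frac1{2m}.\qquad ∎$$

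## B Additional Results

### B.1 Unnormalized SVM scores

SVMs are often scaled so that $|\langle w,x\rangle|=1$ at the support vectors. This gives the bootstrapped models different weights in Algorithm 1.

**Proposition 1.** *Theorem 1 also holds with this scaling.*

*Proof.* Margin sampling, Lemma 1 and (2) are unaffected, so only $\mathbb P(F)$ needs a new bound. The model given by $a,-b$ has boundary $c=(a-b)/2$ and margin $2\sin(\frac\pi2d(z,c))/\sin(\frac\pi2u)$, where $u=(a+b)/2$. Up to a null set, its margin is below $s>0$ on the arc about $c$ of radius

$$r(u)=\tfrac2\pi\arcsin\min\{1,\tfrac s2\sin(\tfrac\pi2u)\}.$$

Clearly $r(u)\le r(1)$, and we claim that $r(u)\ge u\,r(1)$. The ratio $\sin(u\phi)/\sin\phi$ is nondecreasing for $\phi\in(0,\pi/2]$, because its logarithmic derivative is $u\cot(u\phi)-\cot\phi$ and $x\cot x$ is decreasing. Taking $\phi=\frac\pi2r(1)$ gives

$$\sin(u\phi)\le\sin\phi\,\sin(\tfrac\pi2u)\le\tfrac s2\sin(\tfrac\pi2u),$$

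which proves the claim.

In the proof of Lemma 2, the arc about $c^*$ now makes up at least a fraction $u^*/m^2$ of the set of points scoring below $s$, where $u^*=(t_L+t_{L+1})/2$. Hence $\mathbb P(F\mid\mathcal T_0)\le e^{-\lambda u^*}$, where $\lambda=3\log m\le m/7$.

Since $L$ is the last change of letter, $u^*\ge t_L=\min(\max_i a_i,\max_j b_j)$. So $\mathbb P(1-u^*>x)\le2e^{-mx}$ for $x\ge0$, and

$$m^3\,\mathbb P(F)\le\mathbb E\,e^{\lambda(1-u^*)}\le1+\int_0^\infty2\lambda e^{(\lambda-m)x}\,dx=\frac{m+\lambda}{m-\lambda}\le\frac43 .$$

Thus $\|\mathbf 1_F\|<0.12/m$, and (2) gives $\|Y\|<0.496/m$. ∎

### B.2 A sharper bound

We return to unit normals. Using every change of letter in Lemma 1 shows that the two methods differ by a factor of order at least $m$.

**Proposition 2.** *Under the hypotheses of Theorem 1, $\mathbb E[\Theta^*(S_{\text{min-margin}})]<6/m^3$.*

*Proof.* The number $J$ of changes of letter in a uniformly random word with $m$ copies of each of two letters has mean $m$ and variance $m(m-1)/(2m-1)<m/2$ [10]. Chebyshev's inequality gives $\mathbb P(J<m/2)\le2/m$. Since $J\ge1$, it follows that $\mathbb EJ^{-2}\le4/m^2+2/m\le2.04/m$.

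Now take $c^*$ from the shortest of these $J$ gaps. Any $j$ prescribed gaps all exceed $x\in[0,1/j]$ with probability $(1-jx)^{2m}$ [4, 7]. So, given the word, $2|c^*|$ has the law of $U_{1:2m}/J$, and

$$\|c^*\|<\frac3{8m}\sqrt{\frac{2.04}{m}}<0.54\,m^{-3/2}.$$

As before, $\|D\|<\frac1{8Bm}<0.01\,m^{-3/2}$ and $\|\mathbf 1_F\|\le m^{-3/2}$. By (2), $\|Y\|<1.55\,m^{-3/2}$, and $(1.55\,\pi/2)^2<6$. ∎
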